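# Minimax wavelet estimation of the derivatives of a bounded density on an interval under arbitrary independent right censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the $d$-th derivative ($d\ge0$) of a lifetime density on $[0,1]$ from right censored data, under $L_r$ loss with $1\le r<\infty$. The density is bounded by a known constant and lies in a ball of the Besov space $B^s_{p,q}$, where $s\ge1/p$ and $s-d>(1/p-1/r)_+$. Censoring is independent of the lifetime and its distribution $G$ is arbitrary. We give a closed formula for the minimax risk, valid up to constants that depend on neither the sample size nor $G$. It is attained by a blockwise wavelet thresholding estimator that uses $s-1/p$ but not $G$. A second version needs only an upper bound for $s$. In the regular zone $(2s+1)p>(2d+1)r$, it attains the complete data rate under a condition on $G$ that is also necessary for adaptive estimation. For $r=2$ and $G(1)<1$, this removes the logarithmic factor in the theorem of Shirazi, Chaubey, Doosti and Nirumand (2012) and widens its range of smoothness.

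*AMS subject classifications:* 62G07, 62N02, 62C20.

*Keywords:* Adaptive estimation; Besov space; Censored data; Density derivative; Kaplan–Meier estimator; Minimax rate.

## 1. Introduction

Derivatives of a lifetime density locate its modes and describe how quickly mortality changes. In follow-up studies they must be estimated from right censored observations, and the information available decreases with time. It may run out altogether at the end of the study, as it does when subjects enter at a uniform rate.

Density estimation under censoring has a long history. Efromovich (2001) obtained sharp minimax results for series estimators. Brunel and Comte (2005) and Akakpo and Durot (2010) used model selection, and Conanec, Lacour and Pham Ngoc (2025) treated censored circular data. Li (2003, 2008) studied wavelet estimators, adapting the block thresholding of Hall, Kerkyacharian and Picard (1998) and Cai (1999).

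Shirazi, Chaubey, Doosti and Nirumand (2012) extended Li's result to the $d$-th derivative. Their Theorem 3.1 bounds the mean integrated squared error over a ball of $B^s_{p,q}$ by $Cn^{-2(s-d)/(2s+1)}$ when $p\ge2$. For $p<2$ it requires $s\ge(2d+2)/p-1/2$ and has the additional factor $(\log n)^{(2-p)(2d+1)/(p(2s+1))}$. Estimation stops at a time $T$ where the lifetime and censoring distributions satisfy $F(T)<1$ and $G(T)<1$. The threshold contains the unknown factor $\{(1-F(T))(1-G(T))\}^{-2}$.

In Gaussian models, such logarithms can be removed by letting the threshold depend on the number of large coefficients. See Juditsky (1997) and Birgé and Massart (2000), and, for derivatives and inverse problems, Abramovich, Grinshtein, Petsa and Sapatinas (2010) and Johnstone and Paul (2014). The last paper gives exact $L_2$ rates in the regular, critical and sparse zones, which go back to Donoho, Johnstone, Kerkyacharian and Picard (1996, 1997). Vanishing information has been studied in regression by Gaïffas (2005), for pointwise loss and regularly varying designs. The work closest to ours is that of Antoniadis, Pensky and Sapatinas (2014) and Pensky (2013). They treat $L_2$ loss over Besov balls when the design or the operator degenerates at a polynomial or exponential rate.

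Here we drop both conditions $F(T)<1$ and $G(T)<1$, and impose no regularity on $G$. For bounded densities, $1\le r<\infty$, $s\ge1/p$ and $s-d>(1/p-1/r)_+$, we find the order of the minimax $L_r$ risk for every $G$. In the regular zone, we characterize the censoring distributions under which the complete data rate is attainable, with and without knowledge of the smoothness. We also find the exact cost of adaptation for every $G$ in the sparse zone, and in all zones when the censoring tail is a power. The main probabilistic tool is an exponential inequality for Kaplan–Meier integrals whose constants involve neither $F$ nor $G$.

Section 2 introduces the wavelets and the function classes. Section 3 defines the estimators and states the results, and Section 4 evaluates them in examples. The proofs are in the Appendix.

## 2. Preliminaries on wavelets and Besov spaces

We rescale time so that $T=1$. The letter $C$ denotes constants that may change from line to line.

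### 2.1. Wavelet system

We use a redundant form of the piecewise polynomial wavelets of Alpert (1993). It is modified so that no coefficient involves a neighbourhood of the point $1$.

Fix an integer $D\ge1$. Put $x_h=1-2^{-h}$, $J_h=(x_{h-1},x_h]$ for $h\ge1$, and $J_0=\emptyset$. For $j\ge h$, the *block* $\mathcal B_{jh}$ consists of the $2^{j-h}$ dyadic subintervals of $J_h$ of length $2^{-j}$. We call these *cells* of level $j$. To each $I\in\mathcal B_{jh}$ we attach two intervals:

- if $j>h$, then $I^-$ is the dyadic parent of $I$, and $I^+=I$;
- if $I=J_h$, then $I^-=J_{h-1}$ and $I^+=(x_{h-1},1)$.

Let $e_{I,0},\dots,e_{I,D-1}$ be the orthonormal Legendre polynomials of $I$, regarded as functions on the line. Put $\Pi_If=\sum_k(\int_Ife_{I,k})e_{I,k}$ and $\Pi_\emptyset f=0$. Then

$$\Pi_If-\Pi_{I^-}f=\sum_k\beta_{I,k}e_{I,k},\qquad \beta_{I,k}=\int\psi_{I,k}f,$$

where

$$\psi_{I,k}=e_{I,k}1_I-\sum_l\Big(\int_Ie_{I,k}e_{I^-,l}\Big)e_{I^-,l}1_{I^-}$$

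and the sum is absent for $I=J_1$. We write $|\beta_I|=\max_k|\beta_{I,k}|$.

Up to affine maps there are only four pairs $(I,I^-)$. Hence, for $I\in\mathcal B_{jh}$,

$$\|\psi_{I,k}\|_\infty\le C2^{j/2},\qquad \|\psi_{I,k}\|_1\le C_D2^{-j/2},\qquad \sup_{I^+}|e^{(d)}_{I,k}|\le C\kappa_j,\quad \kappa_j=2^{j(d+1/2)}.\tag{2.1}$$

The function $\psi_{I,k}$ vanishes outside the interval $I\cup I^-\subset(0,x_h]$. Within one level these intervals have bounded overlap. Unless $I=J_1$, $\psi_{I,k}$ is orthogonal to the polynomials of degree less than $D$.

### 2.2. Besov spaces

Let $\omega_D(f,\cdot)_p$ be the modulus of smoothness of order $D$ in $L_p(0,1)$. For $0<s<D$ put

$$\|f\|_{B^s_{p,q}}=\|f\|_{L_p(0,1)}+\big\|\big(2^{js}\omega_D(f,2^{-j})_p\big)_{j\ge0}\big\|_{\ell_q}.$$

For $M,A>0$, let $\mathcal F$ be the class of densities $f$ on $(0,\infty)$ with $\|f\|_{B^s_{p,q}}\le M$ and $f\le A$ on $(0,1)$. Throughout, $d\ge0$ is an integer and

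$$1\le p,q\le\infty,\qquad1\le r<\infty,\qquad1/p\le s<D,\qquad s-d>(1/p-1/r)_+.\tag{2.2}$$

We use the exponents

$$\tau=2s+1-\frac2p,\qquad\alpha=s-d-\frac1p+\frac1r,\qquad\nu=\frac{s-d}{2s+1},\qquad\theta=1-2\nu=\frac{2d+1}{2s+1}.$$

Note that $\tau\ge1$, $\alpha>0$ and $\tau/2-\alpha=d+1/2-1/r$.

**Lemma 2.1.** *Let $f\in\mathcal F$, $A_1=C_DA$ and $a_j=2^{j\tau/2}\|(|\beta_I|)_{|I|=2^{-j}}\|_{\ell_p}$. Then $|\beta_I|\le A_12^{-j/2}$ at level $j$, and $\|a\|_{\ell_q}\le CM$. Moreover, summing by levels,*

$$f^{(d)}=\sum_I\sum_k\beta_{I,k}e^{(d)}_{I,k}1_{I^+}\quad\text{a.e. on }(0,1).\tag{2.3}$$

## 3. Blockwise thresholding estimators and their risk

Let $X_1,\dots,X_n$, $n\ge3$, be i.i.d. lifetimes with density $f$ and distribution $F$. Let $Y_1,\dots,Y_n$ be i.i.d. censoring times, independent of the lifetimes, with an arbitrary distribution $G$ on $[0,\infty]$. We observe $Z_i=X_i\wedge Y_i$ and $\delta_i=1\{X_i\le Y_i\}$. Put

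$$w(x)=P(Y_1\ge x),\qquad w_h=w(x_h).$$

Let $Z_{(i)}$ be the order statistics and $\delta_{(i)}$ their indicators. Define the Kaplan–Meier estimator $\hat F$ and a local sample size $\hat n(x)\in[1,n]$ by

$$1-\hat F(x)=\prod_{Z_{(i)}\le x}\Big(1-\frac{\delta_{(i)}}{n-i+1}\Big),\qquad\hat n(x)=n\prod_{i<n,\ Z_{(i)}<x}\Big(1-\frac{1-\delta_{(i)}}{n-i+1}\Big).$$

Write $\hat n_h=\hat n(x_h)$. For a cell of level $j$, let $\hat\beta_{I,k}$ be $\int\psi_{I,k}\,d\hat F$ truncated to $[-A_12^{-j/2},A_12^{-j/2}]$.

Consider a block $\mathcal B_{jh}$, with $N=2^{j-h}$ cells. For a family $(z_I)$ indexed by the block, $z^*_m$ denotes the $m$-th largest of the $|z_I|$. Given $K\ge A_1$ and $t\ge0$, set

$$\ell_m=\log\frac{eN}m,\qquad\hat\lambda_m=K\Big(\frac{\ell_m+t/m}{\hat n_h}\Big)^{1/2},\qquad1\le m\le N.$$

Let $\hat m$ be the largest $m$ with $\hat\beta^*_m>\hat\lambda_m$, or $0$ if there is none. This is a step-up rule of the kind studied by Abramovich, Benjamini, Donoho and Johnstone (2006).

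Given $b\ge1$, we *retain* the $\hat m$ cells with the largest $|\hat\beta_I|$ if $\hat n_h\ge2^{bh}$, and no cell otherwise. The estimator is

$$\hat f_{t,b}=\sum_{I\text{ retained}}\sum_k\hat\beta_{I,k}e^{(d)}_{I,k}1_{I^+}.$$

Because of the truncation, only levels with $2^j<n$ contribute. We use two versions,

$$\hat f^{\rm mm}=\hat f_{0,\tau},\qquad\hat f^{\rm ad}=\hat f_{\log n,1}.$$

Neither uses $G$, $q$ or $M$, and the second does not use $s$ or $p$.

The risks are

$$R(\tilde f,f)=\Big(E\int_0^1|\tilde f-f^{(d)}|^r\Big)^{1/r},\qquad\mathcal R(\tilde f)=\sup_{f\in\mathcal F}R(\tilde f,f),\qquad\mathcal R_n(G)=\inf_{\tilde f}\mathcal R(\tilde f).$$

The infimum is over all estimators, including those that use $G$.

To state the rate, let $q_*=q$ if $p\ne r$ and $q_*=p$ if $p=r$. Define $v\in[1,\infty]$ by $1/v=(1/r-\theta/q_*)_+$. With $1/0=\infty$, put

$$L_h(t)=\max_{1\le g\le h}\frac{1+t+h-g}{nw_g},\qquad c_h(t)=2^{-h\alpha}\min\{1,2^{h\tau}L_h(t)\}^{\nu},$$

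$$\rho_n(G,t)=\|(c_h(t))_{h\ge1}\|_{\ell_v},\qquad\rho_n(G)=\rho_n(G,0).$$

**Theorem 3.1.** *Assume (2.2). There is $K_0=K_0(A,D,r)$ such that, for $K\ge K_0$, all $n\ge3$ and every censoring distribution $G$,*

$$C^{-1}\rho_n(G)\le\mathcal R_n(G)\le\mathcal R(\hat f^{\rm mm})\le C\rho_n(G).$$

*The constant $C$ depends only on $s,p,q,r,d,D,M,A$ and $K$.*

The regular, critical and sparse zones correspond to positive, zero and negative values of

$$\gamma_*=\frac\alpha\nu-\tau=\frac{(2s+1)/r-(2d+1)/p}{s-d}.$$

Let $h_n$ be the least $h\ge1$ with $nw_h\le2^{h\tau}\log n$, and put $\pi_n(G)=2^{-\alpha h_n}$. Let $f_0$ be the density equal to $b_0=\min(1,A,M)/2$ on $(0,1]$ and to $1-b_0$ on $(1,2]$. It belongs to $\mathcal F$ for all $s,p,q$.

**Theorem 3.2.** *Assume (2.2) and $K\ge K_0$. The following hold for every $G$, with constants that depend on neither $n$ nor $G$.*

*(i) $\mathcal R(\hat f^{\rm ad})\le C\rho_n(G,\log n)$.*

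*(ii) If $\gamma_*>0$, then for each $\nu'$ in the nonempty interval $\big(\nu,\min\{\alpha/\tau,(s-d)/(2s)\}\big)$,*

$$\mathcal R(\hat f^{\rm ad})\le C\rho_n(G)+C\sum_{h\ge1}2^{-h\alpha}\min\Big\{1,\frac{2^{h\tau}\log n}{nw_h}\Big\}^{\nu'}.$$

*(iii) If $\gamma_*<0$, then $\mathcal R(\hat f^{\rm ad})\le C\{\rho_n(G)+\pi_n(G)\}$.*

*(iv) For each $\delta>0$ there are $C$ and $n_0$ such that, for $n\ge n_0$, every estimator with $R(\tilde f,f_0)\le n^{-\delta}\pi_n(G)$ satisfies*

$$\mathcal R(\tilde f)\ge C^{-1}\{\rho_n(G)+\pi_n(G)\}.$$

In the regular zone the complete data rate is $n^{-\nu}$. The next result says exactly when censoring preserves it.

**Corollary 3.3.** *Assume (2.2), $\gamma_*>0$ and $K\ge K_0$, and fix $G$. Consider the conditions*

$$\text{(C1)}\quad\big((2^{-h\gamma_*}/w_h)^{\nu}\big)_{h\ge1}\in\ell_v,\qquad\qquad\text{(C2)}\quad\sup_h\,h\,2^{-h\gamma_*}/w_h<\infty.$$

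*(a) $\mathcal R_n(G)=O(n^{-\nu})$ if and only if (C1) holds.*

*(b) If (C1) and (C2) hold, then $\mathcal R(\hat f^{\rm ad})=O(n^{-\nu})$.*

*(c) If (C2) fails, no estimator has both $\mathcal R(\tilde f)=O(n^{-\nu})$ and $R(\tilde f,f_0)=O(n^{-\nu-\delta})$ for some $\delta>0$.*

**Remark 3.1.** Take $r=2$ and $G(1)<1$, so that (C1) and (C2) hold in the regular zone. The mean integrated squared error of $\hat f^{\rm ad}$ is then $O(n^{-2(s-d)/(2s+1)})$ for all $p,q$, whenever $1/p\le s<D$ and $s>\max\{d,(2d+1)/p-1/2\}$.

This improves Theorem 3.1 of Shirazi et al. (2012), where we read $s$ as the smoothness of $f$, as its exponent requires. The logarithm for $p<2$ disappears, the restriction $s\ge(2d+2)/p-1/2$ is relaxed by $1/p$, and the threshold constant involves neither $F$ nor $G$. By Example 1 below, the restriction $s>(2d+1)/p-1/2$ cannot be relaxed further within (2.2).

**Remark 3.2.** The hypotheses at $f_0$ express adaptation, in the manner of Lepski (1990) and Brown and Low (1996). They are met by any estimator that achieves a polynomially faster rate on a smoother class. By (A.7) below, $R(\hat f^{\rm ad},f_0)=O((\log n/n)^{1/2})$ whenever $w_1>0$. Parts (iii) and (iv) therefore give the exact adaptive rate in the sparse zone. When $\gamma_*\ge0$ and $G$ is irregular, we do not claim that the bounds in (i) and (ii) are always sharp.

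## 4. Examples

**Example 1 (power tails).** Suppose that $w(1-u)\asymp u^\gamma$ as $u\to0$, with $\gamma\ge0$. The case $\gamma=0$ includes $G(1)<1$. Then $L_h(t)\asymp(1+t)2^{\gamma h}/n$ if $\gamma>0$, and $L_h(t)\asymp(h+t)/n$ if $\gamma=0$. Summing geometric series gives the following orders.

| Case | Minimax risk $\mathcal R_n(G)$ | Risk $\mathcal R(\hat f^{\rm ad})$ |
|---|---|---|
| $\gamma<\gamma_*$ | $n^{-\nu}$ | the same |
| $\gamma=\gamma_*>0$ | $n^{-\nu}(\log n)^{1/v}$ | $n^{-\nu}(\log n)^{\max(1/v,\nu)}$ |
| $\gamma>\max(\gamma_*,0)$ | $n^{-\alpha/(\tau+\gamma)}$ | $(\log n/n)^{\alpha/(\tau+\gamma)}$ |
| $\gamma=\gamma_*=0$ | $(\log n/n)^{\nu}(\log n)^{1/v}$ | the same |
| $\gamma=0>\gamma_*$ | $(\log n/n)^{\alpha/\tau}$ | the same |

The upper bounds in the last column come from Corollary 3.3(b) in the first row, Theorem 3.2(ii) in the second, and Theorem 3.2(i) in the others.

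Where the two columns differ, the last entry is of order $\pi_n(G)$. The exponent $\min\{\nu,\alpha/(\tau+\gamma)\}$ is strictly increasing in $s$. Hence, by Theorem 3.2(iv), this entry cannot be improved by any estimator that is within logarithms of minimax for one larger value of $s$.

**Example 2 (uniform censoring).** Let $G$ be uniform on $(0,1)$, as in the first simulation of Shirazi et al. (2012), and let $r=2$. Their theorem does not apply on the whole interval. Here $\gamma=1$ and

$$\gamma_*-1=\frac{(2d+1)(1/2-1/p)}{s-d}.$$

The minimax rate is therefore $n^{-\nu}$ for $p>2$, $(\log n/n)^\nu$ for $p=2$, and the slower power $n^{-\alpha/(\tau+1)}$ for $p<2$.

For general $G$ and $p=r$, condition (C1) reduces to $\int_0^1w^{-r/2}<\infty$. Example 1 shows that for $r=2$ this integral condition is not necessary when $p>2$, and not sufficient when $p<2$.

## Appendix. Proofs

The relation $\lesssim$ hides constants that depend only on the parameters listed in Theorem 3.1, and on $\nu'$ or $\delta$ where these occur. We write $g^*$ for the decreasing rearrangement of a function $g\ge0$. For $g_j\ge0$ and $b_h\ge0$,

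$$\Big\|\sum_jg_j\Big\|_r\le\Big\|\sum_jg_j^*\Big\|_r,\qquad\Big\|\sum_hb_h1_{(0,2^{-h})}\Big\|_r^r\lesssim\sum_h2^{-h}b_h^r.\tag{A.1}$$

The first inequality follows from duality and $\int g\phi\le\int g^*\phi^*$. For the second, split $(0,2^{-h})$ into the intervals $(2^{-h-k-1},2^{-h-k})$, $k\ge0$, and use the triangle inequality in $k$.

Put $\varepsilon_h=\min\{1,2^{h\tau}L_h\}^{1/2}$, so that $c_h=2^{-h\alpha}\varepsilon_h^{1-\theta}$. Unless stated otherwise these are taken at $t=0$.

Let $H$ be the first index with $\varepsilon_H=1$. Since $L_h$ is nondecreasing, $\varepsilon_h\le2^{-(H-1-h)\tau/2}$ for $h<H$. Also $c_h=2^{-(h-H)\alpha}c_H$ for $h\ge H$. Therefore

$$\sum_h2^{-h\alpha}\varepsilon_h=\sum_h\varepsilon_h^\theta c_h\lesssim\max_hc_h\le\rho_n(G).\tag{A.2}$$

Note also that $\rho_n(G)\ge c_1\gtrsim n^{-\nu}$.

### A.1. Proof of Lemma 2.1

The first bound follows from (2.1). Let $E(J)$ be the error of best $L_p(J)$ approximation of $f$ by polynomials of degree less than $D$. For $I\ne J_1$, Hölder's inequality gives $|\beta_I|\le C2^{-j(1/2-1/p)}E(I\cup I^-)$.

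Whitney's inequality with the averaged modulus (DeVore and Lorentz, 1993, Chapter 6) states that

$$E(J)^p\le\frac C{|J|}\int_0^{|J|}\int_{\{x:\,x,\,x+Du\in J\}}|\Delta_u^Df(x)|^p\,dx\,du,$$

with the usual change for $p=\infty$. Summing over a level and using the bounded overlap gives $a_j\le C2^{js}\omega_D(f,2^{-j})_p$ for $j\ge2$. Also $a_1\le C\|f\|_p$. This proves the second bound.

At a point $x$, the partial sums of (2.3) telescope to $(\Pi_If)^{(d)}(x)$, where the cell $I\ni x$ shrinks to $x$. Since $s>d$, $f$ has an integrable weak derivative of order $d$. For almost every $x$, its Taylor polynomial $P$ of degree $d$ at $x$ therefore satisfies $\int_I|f-P|=o(|I|^{d+1})$. As $\Pi_IP=P$ and $|(\Pi_Ig)^{(d)}(x)|\le C|I|^{-d-1}\int_I|g|$, we obtain (2.3). □

### A.2. Lemmas on the Kaplan–Meier estimator

The first proof uses Efron's (1967) description of $\hat F$, in which the remaining mass is shared equally among the subjects at risk.

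**Lemma A.1.** *Let $\phi$ vanish outside $(0,x]$, with $|\phi|\le B$ and $\int\phi^2dF\le V$. For all $y,z>0$,*

$$P\Big(\int\phi\,d(\hat F-F)>z,\ \hat n(x)\ge y\Big)\le\exp\Big(1-\frac{yz^2}{4(V+Bz)}\Big).$$

*Proof.* Write $\hat S=1-\hat F$. The $i$-th factors in the definitions of $\hat S$ and $\hat n$ have product $(n-i)/(n-i+1)$. Consequently

$$\frac{\hat S(u)}{1\vee\#\{i:Z_i>u\}}\le\frac1{\hat n(x)},\qquad0\le u<x.\tag{A.3}$$

Condition on all the censoring times. Let $0=u_0<\dots<u_L=x$ consist of $0$, $x$ and the censoring times between them. Let $\mathcal G_l$ record which $X_i$ are at most $u_l$, together with their values, and let $\mathcal I_l=\{i:Z_i>u_l\}$. For $0<\lambda\le y/B$ define

$$R_l=E[e^{\lambda\phi(X)/y}\mid X>u_l],\qquad U_l=\exp\Big(\lambda\int_{(0,u_l]}\phi\,d\hat F\Big)R_l^{y\hat S(u_l)},$$

with $R_l=1$ if $P(X>u_l)=0$.

Suppose that $l<L$ and $\mathcal I_l\ne\emptyset$, and put $m_l=\hat S(u_l)/|\mathcal I_l|$. No member of $\mathcal I_l$ is censored before $u_{l+1}$. Each one that fails in $(u_l,u_{l+1}]$ receives mass $m_l$, and $\hat S(u_{l+1})$ is $m_l$ times the number of the others. Thus

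$$U_{l+1}=\exp\Big(\lambda\int_{(0,u_l]}\phi\,d\hat F\Big)\prod_{i\in\mathcal I_l}W_i^{ym_l},$$

where $W_i=e^{\lambda\phi(X_i)/y}$ if $X_i\le u_{l+1}$, and $W_i=R_{l+1}$ otherwise. Given $\mathcal G_l$, the $W_i$ are independent with mean $R_l$. If $ym_l\le1$, Jensen's inequality gives $E[U_{l+1}\mid\mathcal G_l]\le U_l$.

Stop at the first index $\sigma$ at which $\sigma=L$, or $\mathcal I_\sigma=\emptyset$, or $ym_\sigma>1$. Then $EU_\sigma\le R_0^y$.

On $\{\hat n(x)\ge y\}$, (A.3) excludes the third possibility. In the first case $R_L=1$. In the second, with $\sigma<L$, $\hat F$ has no further jumps and $y\hat S(u_\sigma)\le1$, so that $R_\sigma^{y\hat S(u_\sigma)}\ge e^{-\lambda B/y}\ge e^{-1}$. Using $e^a\le1+a+a^2$ for $|a|\le1$, we get

$$E\big[e^{\lambda\int\phi\,d\hat F};\ \hat n(x)\ge y\big]\le eR_0^y\le\exp\Big(1+\lambda\int\phi\,dF+\frac{\lambda^2V}y\Big).$$

Markov's inequality with $\lambda=yz/\{2(V+Bz)\}$ completes the proof. □

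**Lemma A.2.** *Uniformly in $F$, $G$, $n$ and $x>0$,*

$$E\{nw(x)/\hat n(x)\}^k\le C_k\quad(k>0),\qquad\sum_{y=1,2,4,\dots}P(y\le\hat n(x)<2y)^{1/2}\le C.$$

*Proof.* Let $\Lambda=-\log w$, which is nondecreasing and left continuous. We may take $Y_i=\sup\{u:\Lambda(u)\le E_i\}$ with independent standard exponential $E_i$. Then $Y_i\ge u$ if and only if $\Lambda(u)\le E_i$. Put

$$B_i=\Lambda(X_i\wedge x),\qquad T_i=E_i\wedge B_i,\qquad T=\max_iT_i\le\Lambda(x).$$

Subject $i$ is censored before $x$ exactly when $E_i<B_i$. Break ties between censoring times according to the $E_i$, which does not change $\hat n$. Almost surely, the subjects ranked after such a subject $i$ are then those with $T_l>T_i$.

Condition on the $B_i$ and remove the subjects in increasing order of $T_i$. When $k$ subjects remain, let $\xi_k$ be the waiting time to the next removal. Let $\Delta_k$ indicate that the removed subject has $E_i<B_i$. With $g_k=\log\{k/(k-1)\}$ for $k\ge2$ and $g_1=0$,

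$$\log\frac n{\hat n(x)}-T=\sum_{k=1}^n(\Delta_kg_k-\xi_k).$$

Given the past, $(\xi_k,\Delta_k)$ is distributed as $(\min(E/k,u),1\{E/k<u\})$. Here $E$ is standard exponential and $u\in[0,\infty]$ is the distance to the smallest remaining $B_i$. For $\omega>-1$, the conditional mean of $e^{\omega(\Delta_kg_k-\xi_k)}$ is therefore

$$(1-e^{-(k+\omega)u})\frac{ke^{\omega g_k}}{k+\omega}+e^{-(k+\omega)u}\le1+\frac{C_\omega}{k^2}.$$

It follows that

$$E\exp\{\omega(\log(n/\hat n(x))-T)\}\le C_\omega',\qquad\omega>-1.\tag{A.4}$$

Since $e^{-T}\ge w(x)$, this proves the first assertion.

Next, $P(T_1>u)=e^{-u}P(B_1>u)$, so $P(T_1>u+z)\le e^{-z}P(T_1>u)$ for $u,z\ge0$. Let $u_0=\inf\{u\ge0:P(T_1>u)\le1/n\}$. Then

$$P(T>u_0+z)\le e^{-z},\qquad P(T<u_0-z)\le\exp(-e^z).$$

Together with (A.4) for $\omega=\pm1/2$, this gives $P(|\log(n/\hat n(x))-u_0|>z)\le Ce^{-z/4}$. The second assertion follows. □

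For a fixed block $\mathcal B_{jh}$, put $\zeta_I=\hat\beta_I-\beta_I$ and

$$\Xi=\max_m(\hat n_h/\ell_m)^{1/2}\zeta_m^*,\qquad U=(1+\Xi)\{1+(nw_h/\hat n_h)^{1/2}\},$$

$$\mathcal A=\{\zeta^*_m>\hat\lambda_m/4\text{ for some }m\}.$$

**Lemma A.3.** *Every moment of $U$ is bounded uniformly in the block, $n$, $G$ and $f\in\mathcal F$. If $K\ge K_0(A,D,r)$, then $P(\mathcal A)\lesssim(Ne^t)^{-2r(D+1)}$.*

*Proof.* The constants $C_i$ in this proof depend only on $A$ and $D$. Truncation gives

$$|\zeta_{I,k}|\le\min\Big\{\Big|\int\psi_{I,k}\,d(\hat F-F)\Big|,\ 2A_12^{-j/2}\Big\}.$$

Suppose that $\zeta_m^*>z$. Then $z<2A_12^{-j/2}$, and some sum $\phi=\sum\pm\psi_{I,k(I)}$ over $m$ distinct cells satisfies $\int\phi\,d(\hat F-F)>mz$. There are at most $(2DeN/m)^m$ such sums. By (2.1) and the bounded overlap, $|\phi|\le C_12^{j/2}$ and $\int\phi^2dF\le C_1m$. Lemma A.1 yields

$$P(\zeta_m^*>z,\ \hat n_h\ge y)\le e\,(2DeN/m)^m\exp(-ymz^2/C_2).$$

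Now split according to $y\le\hat n_h<2y$ and take $z^2=u/(2y)$. Bound each probability by the geometric mean of the last display and $P(y\le\hat n_h<2y)$. By Lemma A.2,

$$P(\hat n_h(\zeta_m^*)^2>u)\le C_3e^{-mu/C_3}\qquad\text{for }u\ge C_3\ell_m.\tag{A.5}$$

Summing over $m$ shows that $\Xi^2$ has an exponential tail. With Lemma A.2, this bounds the moments of $U$.

For $\mathcal A$, use (A.5) with $u=K^2(\ell_m+t/m)/16$. Since $m\ell_m\ge\max(m,\ell_1)\ge(m+\log N)/2$, the sum over $m$ has the stated bound when $K$ is large. □

### A.3. Proof of the upper bounds

Let $\hat f$ be either estimator. Define $\mu_j$ to be zero on $(x_j,1)$. On the $m$-th cell from the left in $\mathcal B_{jh}$, let it equal

$$\mu_{jh,m}=\min\Big\{\beta_m^*,\Big(\frac{\ell_m+t/m}{nw_h}\Big)^{1/2}\Big\}.$$

This is nonincreasing in $m$. Put $Q=\|\sum_j\kappa_j\mu_j\|_r$.

Let $\eta_I=|\zeta_I|$ if $I$ is retained, and $\eta_I=|\beta_I|$ otherwise. By (2.1) and (2.3), $|\hat f-f^{(d)}|\lesssim\sum_I\kappa_j\eta_I1_{I^+}$, where $j$ is the level of $I$. The second inequality in (A.1) lets us replace $I^+$ by $I$ in the $L_r$ norm. Hence

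$$R(\hat f,f)\lesssim Q_1+Q_2+Q_3,$$

where each $Q_i$ has the form $(E\|\sum\kappa_j\eta_I1_I\|_r^r)^{1/r}$. The sums are over

- the cells not retained, for $Q_1$;
- the retained cells of blocks where $\mathcal A$ fails, for $Q_2$;
- the retained cells of blocks where $\mathcal A$ occurs, for $Q_3$.

We shall use $(z+z')^*_m\le z^*_{\lceil m/2\rceil}+z'^*_{\lceil m/2\rceil}$ and $\hat\lambda_{\lceil m/2\rceil}\le\sqrt2\,\hat\lambda_m$.

**Bound for $Q_1$ and $Q_2$.** Fix a block and put $\mu_{jh}(u)=\mu_{jh,\lceil2^ju\rceil}$ for $0<u\le2^{-h}$, and $\mu_{jh}(u)=0$ for larger $u$.

First consider the cells not retained. If $\hat n_h\ge2^{bh}$, the $m$-th largest of their $|\hat\beta_I|$ is at most $\hat\lambda_m$. The $m$-th largest of their $|\beta_I|$ is therefore at most

$$\hat\lambda_{\lceil m/2\rceil}+\zeta^*_{\lceil m/2\rceil}\lesssim(1+\Xi)\hat\lambda_m.$$

If $\hat n_h<2^{bh}$, then $b\le\tau$ and Lemma 2.1 give $|\beta_I|\lesssim2^{-j\tau/2}\le\hat n_h^{-1/2}\lesssim\hat\lambda_m$. In both cases the $m$-th largest error is also at most $\beta^*_m$, so it is $\lesssim U\mu_{jh,m}$.

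Next suppose that $\mathcal A$ fails and $\hat m\ge1$ cells are retained. With $m'=\lceil\hat m/2\rceil$,

$$\beta^*_{m'}\ge\hat\beta^*_{\hat m}-\zeta^*_{m'}\ge(2^{-1/2}-1/4)\hat\lambda_{m'}.$$

Hence $\Xi\hat\lambda_{m'}\lesssim U\mu_{jh,m'}$. For $0<u\le\hat m2^{-j}$, let $m=\lceil2^ju\rceil$, and let $l\ge0$ be the largest integer with $2^lu\le\hat m2^{-j}$. Then $\ell_m\le(l+2)\ell_{m'}$ and $\lceil2^{j+l-1}u\rceil\le m'$. Thus

$$\zeta_m^*\lesssim\Xi(l+2)^{1/2}\hat\lambda_{m'}\lesssim U(l+2)^{1/2}\mu_{jh}(2^{l-1}u).$$

So, for both kinds of cell, the decreasing rearrangement of $\sum\eta_I1_I$ within the block is

$$\lesssim U\sum_{l\ge0}(l+2)^{1/2}\mu_{jh}(2^{l-1}u).\tag{A.6}$$

On $J_h$, apply the first inequality in (A.1) to the sum over $j$. Then apply Minkowski's inequality in $L_r(P)$ at fixed $u$, which removes the factors $U$ by Lemma A.3. Dilation by $2^{l-1}$ multiplies an $L_r$ norm by $2^{-(l-1)/r}$, so the series in $l$ converges. The contribution of $J_h$ to $Q_1^r+Q_2^r$ is therefore $\lesssim\int_{J_h}(\sum_j\kappa_j\mu_j)^r$. Summing over $h$ gives $Q_1+Q_2\lesssim Q$.

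**Bound for $Q_3$.** A retained cell has $2^j<n$ and $\hat n_h\ge2^{bh}$. Thus

$$|\zeta_I|\le U\ell_1^{1/2}\min\{(nw_h)^{-1/2},2^{-bh/2}\}.$$

By Lemma A.3 and the Cauchy–Schwarz inequality, $(EU^r1_{\mathcal A})^{1/r}\lesssim(Ne^t)^{-(d+2)}$. The sum over $j\ge h$ converges, and

$$Q_3\lesssim e^{-t(d+2)}\sum_{h:\,2^h<n}2^{h(\tau/2-\alpha)}\min\{(nw_h)^{-1/2},2^{-bh/2}\}.$$

For $(t,b)=(0,\tau)$ this is $\lesssim\rho_n(G)$ by (A.2). For $(t,b)=(\log n,1)$ it is $\lesssim1/n$. We have proved

$$R(\hat f^{\rm mm},f)\lesssim Q+\rho_n(G),\qquad R(\hat f^{\rm ad},f)\lesssim Q+n^{-1}.\tag{A.7}$$

**Bound for $Q$.** Define $\bar\mu_j^t\ge\mu_j$ in the same way as $\mu_j$, with $t$ in place of $t/m$. We show that, uniformly in $t\ge0$,

$$\Big\|\sum_j\kappa_j\bar\mu^t_j\Big\|_r\lesssim\rho_n(G,t).\tag{A.8}$$

With (A.7), this proves the upper bound of Theorem 3.1 and Theorem 3.2(i). In the proof of (A.8), $L_h$, $\varepsilon_h$ and $c_h$ are taken at $t$, and $\rho=\rho_n(G,t)$.

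Replace $a_j$ by the majorant $\sup_k2^{-|j-k|(s-d)/2}(a_k+2^{-k})$. We still have $\|a\|_{\ell_q}\lesssim1$, and now $a_{j\pm1}\le2^{(s-d)/2}a_j$. By Lemma 2.1, $\|\bar\mu_j^t\|_p\le2^{-j(s+1/2)}a_j$. Since $\bar\mu_j^t$ is constant on dyadic intervals of length $2^{-j}$,

$$(\bar\mu_j^t)^*(u)\le2^{-j(s+1/2)}a_j\,(u\vee2^{-j})^{-1/p}.$$

Let $g\le h\le j$. At the point $x_{g-1}+u\in J_g$ we have $(\bar\mu_j^t)^2\le\{\log(e2^{-g}/u)+t\}/(nw_g)$. This exceeds $2L_h$ only if $u<2^{-g}e^{-1-2(h-g)}$. These lengths sum over $g$ to less than $2^{-h}$, and $(x_h,1)$ has length $2^{-h}$. So $(\bar\mu_j^t)^2>2L_h$ on a set of measure at most $2^{1-h}$. Also $(\bar\mu_j^t)^2\le L_j$ everywhere. Combining these facts,

$$(\bar\mu_j^t)^*\lesssim\sum_{h\le j}y_{jh}1_{(0,2^{2-h})},\qquad y_{jh}=\min\{L_h^{1/2},\,2^{-j(s+1/2)+h/p}a_j\}.\tag{A.9}$$

*Case $p=r$.* Here $v=r/(1-\theta)$ and $2^{-h/r}y_{jh}\lesssim2^{-h(s+1/2)}\varepsilon_h=c_h^{1/(1-\theta)}$. By (A.1) and (A.9),

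$$\|\bar\mu_j^t\|_r\lesssim\min\{\rho^{1/(1-\theta)},2^{-j(s+1/2)}\}.$$

Multiplying by $\kappa_j$ and summing the two geometric series gives (A.8).

*Case $p\ne r$.* Put $\Gamma_h=(2^{h\tau}L_h)^{1/2}$. By (A.1) and (A.9), the $r$-th power of the left side of (A.8) is $\lesssim\sum_hT_h^r$, where

$$T_h=2^{-h/r}\sum_{j\ge h}\kappa_jy_{jh}=2^{-h\alpha}\sum_{i\ge0}2^{-i(s-d)}\min\{2^{i(s+1/2)}\Gamma_h,\ a_{h+i}\}.$$

Let $i_h$ be the least $i\ge0$ with $2^{i(s+1/2)}\Gamma_h\ge a_{h+i}$, and let $j_h=h+i_h$. The terms with $i<i_h$ increase geometrically. The remaining terms are bounded by $2^{-i(s-d)}a_{h+i}$, which decreases geometrically. Hence

$$T_h\lesssim S_h:=2^{-h\alpha}2^{-i_h(s-d)}a_{j_h}=2^{h(1/p-1/r)}2^{-j_h(s-d)}a_{j_h}.$$

Since $2^{-i_h(s+1/2)}a_{j_h}\lesssim\varepsilon_h$, we also have $S_h\lesssim a_{j_h}^\theta c_h$.

On each finite set $\{h:j_h=j\}$, $S_h$ is a constant multiple of $2^{h(1/p-1/r)}$, and $p\ne r$. So the sum of $S_h^r$ over that set is $\lesssim$ its largest term, attained at some $h(j)$. The indices $h(j)$ are distinct, and $1/r\le\theta/q+1/v$. Hölder's inequality gives

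$$\sum_hT_h^r\lesssim\sum_j(a_j^\theta c_{h(j)})^r\le\|a\|_{\ell_q}^{\theta r}\rho^r\lesssim\rho^r.$$

This proves (A.8). □

**Proof of Theorem 3.2(ii).** Let $t=\log n$. We have $\mu_j\le\bar\mu_j^0+\mu_j'$, where $\mu'_j$ takes the values $\min\{\beta^*_m,(t/(mnw_h))^{1/2}\}$. The first part is covered by (A.8).

For the second, put $j=h+i$ and $\Gamma=(2^{h\tau}t/(nw_h))^{1/2}$. Use $\beta_m^*\lesssim2^{-j\tau/2}m^{-1/p}$ and group the ranks $m$ dyadically. For any $\chi\in[0,1]$,

$$\begin{aligned}\kappa_j\|\mu_j'\|_{L_r(J_h)}&\lesssim2^{-h\alpha}\sum_{l=0}^i2^{i(\tau/2-\alpha)+l/r}\min\{2^{-i\tau/2-l/p},\ \Gamma2^{-l/2}\}\\&\le2^{-h\alpha}\Gamma^\chi(i+1)\,2^{-i\min\{\alpha-\chi\tau/2,\ s-d-\chi s\}}.\end{aligned}$$

Here we bounded the minimum by a weighted geometric mean. The resulting exponent is linear in $l$, so it is largest at $l=0$ or $l=i$.

For both $\chi=0$ and $\chi=2\nu'$, the last expression is summable in $i$. The sum is thus $\lesssim2^{-h\alpha}\min(1,\Gamma^2)^{\nu'}$. Summing over $h$ and using (A.7) gives the result. □

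**Proof of Theorem 3.2(iii).** With $t=\log n$, we have $L_h(t)\le L_h(0)+t/(nw_h)$. Therefore

$$c_h(t)\le c_h(0)+2^{-h\alpha}\min\{1,2^{h\tau}t/(nw_h)\}^\nu.$$

The last term is at most $2^{-h\alpha}$ for $h\ge h_n$. For $h<h_n$ it is $\lesssim\pi_n(G)2^{-(h_n-h)(\tau\nu-\alpha)}$, and $\tau\nu-\alpha=-\nu\gamma_*>0$. Its sum over $h$ is $\lesssim\pi_n(G)$, and part (i) applies. □

### A.4. Proof of the lower bounds

Fix a nonzero $C^\infty$ function $\varphi$ with compact support in $(0,1)$ and $\int\varphi=0$. For an interval $I$, let $\varphi_I$ be its composition with the increasing affine map of $I$ onto $(0,1)$.

Let $f$ be $f_0$ plus small multiples of such functions on disjoint intervals. Let $f'=f+z\varphi_I$, where $I\subset J_{g+1}$ is disjoint from those intervals and $z$ is small.

The law of $(Z,\delta)$ is $f(x)w(x)\,dx$ on $\{\delta=1\}$ and $(1-F(x))\,dG(x)$ on $\{\delta=0\}$. Since $\int\varphi=0$, the laws under $f$ and $f'$ differ only for $Z\in I$. There $f=b_0$, $1-F\ge1/2$, $|f'-f|\lesssim|z|$ and $|F'-F|\lesssim|z||I|$, where $F'$ is the distribution function of $f'$. Moreover $w\le w_g$ on $I$ and $P(Y_1\in I)\le w_g$.

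The $\chi^2$ divergence for one observation is therefore $\lesssim z^2|I|w_g$. For the whole sample,

$$E_f(dP_{f'}/dP_f)^2\le\exp(Cnz^2|I|w_g).\tag{A.10}$$

**Lemma A.4.** *For $h$ in a finite set $\mathcal H$, let $i_h\ge0$ be integers, $j_h=h+i_h$ and $y_h=2^{i_h(s+1/2)}\varepsilon_h$. Suppose that the numbers $\bar y_j=\|(y_h)_{h:j_h=j}\|_{\ell_p}$ satisfy $\|\bar y\|_{\ell_q}\le1$. Then*

$$\mathcal R_n(G)^r\gtrsim\sum_{h\in\mathcal H}(y_h^\theta c_h)^r.$$

*Proof.* For all $g\ge1$ and $k\ge0$, choose disjoint intervals $R_{gk}\subset J_{g+1}$ of length $2^{-g-3-\lfloor k/2\rfloor}$. This is possible because these lengths sum over $k$ to $|J_{g+1}|$.

For $h\in\mathcal H$, let $g$ attain the maximum in $L_h$ and put $k=h-g$. Different $h$ give different pairs $(g,k)$. Cut $R_{gk}$ into intervals of length $2^{-j_h-3}$, and arrange them in $2^{i_h}$ groups of $B=2^{\lceil k/2\rceil}$ intervals. In each group, either add nothing to $f_0$, or add $z_h\varphi_I$ for exactly one interval $I$ of the group. Here

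$$z_h=\eta\,2^{j_h/2-h\tau/2}\varepsilon_h=\eta\,2^{-j_hs+h/p}y_h\le\eta,$$

and $\eta$ is a small constant. The last inequality uses $s\ge1/p$.

Let $\Phi_j$ be the sum of the added functions with $j_h=j$. Disjointness gives $\|\Phi_j\|_p+2^{-jD}\|\Phi_j^{(D)}\|_p\lesssim\eta2^{-js}\bar y_j$. Hence

$$2^{ls}\omega_D(\Phi_j,2^{-l})_p\lesssim\eta\,\bar y_j\min\{2^{(l-j)s},2^{(j-l)(D-s)}\}.$$

By Young's inequality, $\|\sum_j\Phi_j\|_{B^s_{p,q}}\lesssim\eta$. For small $\eta$, all the resulting functions are densities in $\mathcal F$.

Choose among the $B+1$ options uniformly, independently for each group. Fix a group and condition on the choices in the others. Let $P_0,\dots,P_B$ be the laws of the sample, with $P_0$ corresponding to adding nothing.

We have $nz_h^2|I|w_g\le\eta^2(1+k)$ and $\log(B+1)\gtrsim1+k$. So (A.10) gives $E_0(dP_l/dP_0)^2\le(B+1)^{1/2}$ for small $\eta$.

On the union of the group, the $B+1$ derivatives are at mutual $L_r$ distance at least $\Delta_h=\|z_h\varphi_I^{(d)}\|_r$. Let $A_l$ be the event that a given estimator is at distance less than $\Delta_h/2$ from the $l$-th of them on this set. These events are disjoint. Two applications of the Cauchy–Schwarz inequality give

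$$\frac1{B+1}\sum_lP_l(A_l)\le(B+1)^{-3/4}\sum_lP_0(A_l)^{1/2}\le(B+1)^{-1/4}\le2^{-1/4}.$$

Each group thus contributes $\gtrsim\Delta_h^r$ to the average of $R^r$. Finally,

$$2^{i_h}\Delta_h^r\asymp\big(2^{i_h(d+1/2)-h\alpha}\varepsilon_h\big)^r=(y_h^\theta c_h)^r.\qquad\square$$

**Lower bound in Theorem 3.1.** Write $\rho=\rho_n(G)$. For any number $u_h\in[\varepsilon_h,1]$, we can take the largest $i_h$ with $y_h\le u_h$, and then $y_h\asymp u_h$. With a single index and $u_h=1$, Lemma A.4 gives

$$\mathcal R_n(G)\gtrsim\max_hc_h.\tag{A.11}$$

This settles the case $v=\infty$.

For $v<\infty$, put $u_h=(c_h/\rho)^{v/q_*}$, so that $u_h=1$ if $q_*=\infty$. Then

$$\|u\|_{\ell_{q_*}}\le1,\qquad(u_h^\theta c_h)^r=c_h^v\rho^{r-v},\qquad\sum_h(u_h^\theta c_h)^r=\rho^r.$$

By (A.2) and (A.11), the indices with $u_h<\varepsilon_h$ contribute $\lesssim\mathcal R_n(G)^r$ to this sum. For the other indices choose $i_h$ as above. It suffices to obtain the same bound for every finite set of them.

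If $p=r$, then $u_h/\varepsilon_h=2^{-h(s+1/2)}\rho^{-1/(1-\theta)}$. All the $j_h$ are therefore equal. Since $\|u\|_{\ell_p}\le1$, Lemma A.4 applies and gives the bound.

If $p\ne r$, the choice of $i_h$ gives

$$2^{j_h(s-d)}\asymp u_h^{1-\theta}c_h^{-1}2^{h(1/p-1/r)}.$$

Suppose that two indices have the same $j_h$ and values of $c_h$ within a factor of $2$. Then they differ by a bounded amount. So each class $\{h:j_h=j\}$ has boundedly many members in each dyadic range of $c_h$, and the sum of $c_h^v$ over the class is $\lesssim$ its largest term.

Keep only the index of that term in each class. The levels $j_h$ are now distinct and $\|u\|_{\ell_q}\le1$, so Lemma A.4 gives the bound. In both cases $\rho\lesssim\mathcal R_n(G)$. □

**Proof of Theorem 3.2(iv).** In view of Theorem 3.1, we need only show that $\mathcal R(\tilde f)\gtrsim\pi_n(G)$. Put $h=h_n$ and

$$f_1=f_0+\eta\,2^{-h(s-1/p)}\varphi_{J_{h+1}}.$$

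For small $\eta$, $f_1\in\mathcal F$ as in Lemma A.4, and $\Delta=\|f_1^{(d)}-f_0^{(d)}\|_r\asymp\eta\,\pi_n(G)$. By (A.10) and the definition of $h_n$, we can fix $\eta=\eta(\delta)$ so that $E_{f_0}(dP_{f_1}/dP_{f_0})^2\le n^{\delta/2}$.

Let $A'=\{\|\tilde f-f_0^{(d)}\|_r\ge\Delta/2\}$. Markov's inequality gives $P_{f_0}(A')\lesssim n^{-\delta}$, and the Cauchy–Schwarz inequality then gives $P_{f_1}(A')\lesssim n^{-\delta/4}$. For $n\ge n_0$, the loss under $f_1$ exceeds $\Delta/2$ with probability at least $1/2$. □

### A.5. Proof of Corollary 3.3

(a) We have $n^\nu c_h=\min\{n^\nu2^{-h\alpha},\ (2^{-h\gamma_*}nL_h)^\nu\}$, and $nL_h$ does not depend on $n$. By monotone convergence, $\sup_nn^\nu\rho_n(G)$ is the $\ell_v$ norm of $(2^{-h\gamma_*}nL_h)^\nu$. With $u_h=(2^{-h\gamma_*}/w_h)^\nu$,

$$u_h\le(2^{-h\gamma_*}nL_h)^\nu\le\sum_{g\le h}(1+h-g)^\nu2^{-(h-g)\nu\gamma_*}u_g.$$

Young's inequality and Theorem 3.1 give (a).

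(b) Let $H\asymp\log n$ be the least integer with $2^{H\alpha}\ge n^\nu$. For $h\le H$, (C2) bounds the $h$-th term of the series in Theorem 3.2(ii) by

$$C\,2^{-H\alpha}\,2^{-(H-h)\alpha(\nu'/\nu-1)}(H/h)^{\nu'}.$$

Since $H/h\le1+H-h$, these terms sum to $O(2^{-H\alpha})$. So do the terms with $h>H$. Together with (a), this proves (b).

(c) Suppose that such an estimator exists. For large $n$ with $\pi_n(G)\ge n^{-\nu}$, Theorem 3.2(iv) applies with $\delta/2$. Hence $\pi_n(G)\le C'n^{-\nu}$ for all large $n$.

For large $h$, take the least $n$ with $C'n^{-\nu}<2^{-h\alpha}$, so that $n\asymp2^{h\alpha/\nu}$. Then $h<h_n$, which gives $nw_h>2^{h\tau}\log n$. Thus $w_h\ge C^{-1}h2^{-h\gamma_*}$ for all large $h$, and (C2) holds. □
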